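# Limits of Persistent and Truncated Scheduling of Multiple Sensors over Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $n$ linear processes whose sensors share $m$ channels to a remote estimator. Packets are lost independently, with sensor-dependent probabilities in $(0,1)$, and each process could be stabilized on a channel of its own. Wu, Ding, Cheng and Shi certify a finite estimation error with a grouping algorithm, and they approximate each process by finitely many states for computation. We study how far these two tools can be improved.

First, we find the exact number of channels needed by policies that retransmit until delivery. It never exceeds the number of groups, and it can be two when there are $n$ groups.

Second, we bound the least level $N^\star$ at which holding times can be truncated without forcing an infinite error. Fix $m<n$ and the loss probabilities, and let all processes have stability margin $\epsilon\to0$. With one channel, $N^\star=\Theta(1/\epsilon)$ for distinct loss probabilities and $N^\star\sim(n-1)\epsilon^{-1}\log(1/\epsilon)$ for equal ones. With $m\ge2$, $N^\star=\Theta(\log(1/\epsilon))$.

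Third, with one channel and loss probabilities that are not all equal, every stabilizing finite-state scheduler needs $\Omega(1/\epsilon)$ states. With two channels, one finite-state scheduler works for every margin. All lower bounds allow randomization.

**Index Terms**—Kalman filtering; sensor scheduling; lossy network; mean-square stability; state truncation; lower bounds.

## I. INTRODUCTION

When unstable processes are monitored over a shared wireless medium, the first task of a scheduler is to keep the estimation error finite. For reliable channels and unstable processes, Han et al. [2] reduced optimal scheduling to a finite Markov decision process (MDP). Wu et al. [1] added packet losses, stable processes and transmission costs. Holding times are then unbounded, which raises two questions: when is the cost finite, and how can a policy be computed and stored?

For the first question, Wu et al. build on [3]. They partition the unstable processes into groups such that the fastest process in a group could tolerate the worst link in that group. One channel per group suffices. Liu et al. [4], [5] later obtained necessary and sufficient conditions for Markov and semi-Markov fading, with loss statistics attached to the frequency channels and common to all sensors.

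The simplest stabilizing policies are *persistent*: a sensor keeps its channel until its packet arrives. Examples are the serial policy of [4], the maximum-delay-first heuristic of [1], and retransmission protocols without a retry limit. The works above do not determine what such policies can achieve when links differ between sensors.

For the second question, the usual remedy is truncation. Wu et al. approximate each process by finitely many states. Ayan et al. [6] cap every holding time, solve the finite MDP, and choose the cap by simulation. Convergence results for truncated models, such as [7], [8], concern the limit in which the cap grows. A truncated model always reports a finite cost, even if its policy has infinite cost on the real system. We know of no earlier lower bound on the cap needed to avoid this.

We work in the model of [1], assuming that every link is lossy and that each process is stabilizable on its own channel. There are three contributions.

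(1) We find the exact number of channels that persistent policies need (**Theorem 1**). The criterion replaces the largest loss probability in the test of [1] by a product of loss probabilities, and a greedy algorithm evaluates it.

(2) For unstable processes and $m<n$, we bound from below the truncation level of every stabilizing policy (**Theorem 2**). We match the order near the stability boundary for one channel with distinct or equal loss probabilities (**Theorem 3**), and for several channels with arbitrary ones (**Theorem 4**). For equal loss probabilities we also obtain the leading constant.

(3) We show that a strict violation of the test of [1] forces every one-channel scheduler to use a number of states at least proportional to the inverse margin. A second channel removes this dependence (**Theorem 5**).

The proofs use two standard tools, geometric drift inequalities [9] and a change of measure. The finite-memory model follows Hellman and Cover [10]. The picture of several servers blocked at once by long jobs is familiar from multi-server queues [11].

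Section II gives the model. Section III treats persistent policies, and Section IV treats truncated and finite-state policies. Section V contains examples and Section VI concludes. Proofs are collected in the Appendix.

*Notation*: $\rho(\cdot)$ is the spectral radius, $\operatorname{Tr}(\cdot)$ is the trace, and $\zeta^*$ is the conjugate transpose of $\zeta$. Logarithms are natural unless a base is shown. In the Appendix, a prime marks a value in the next time slot.

## II. SYSTEM SETUP AND PROBLEM FORMULATION

### A. System Setup

*Processes*. For $i=1,\dots,n$,
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k .$$
The noises are independent and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. The pair $(A_i,C_i)$ is detectable and $(A_i,\sqrt{Q_i})$ is stabilizable. Put $r_i=\rho^2(A_i)$. Process $i$ is *unstable* if $r_i\ge1$.

*Sensors*. Each sensor runs a steady-state Kalman filter, with posterior error covariance $\overline P^{(i)}$, and transmits its estimate on request.

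*Communication channels*. In slot $k$ the estimator schedules a set $S_k$ of at most $m$ sensors. A scheduled packet of sensor $i$ is delivered if $\eta_k^{(i)}=1$. The variables $\eta_k^{(i)}\in\{0,1\}$ are independent, with mean $\lambda_i\in(0,1)$. We write
$$q_i=1-\lambda_i,\qquad b_i=\log(1/q_i),\qquad q(S)=\prod_{j\in S}q_j,$$
with $q(\emptyset)=1$. The extreme loss probabilities are $q_{\min}$ and $q_{\max}$.

*Remote estimator*. Holding times start at $\tau_0^{(i)}=0$. If sensor $i$ delivers in slot $k$, then $\tau^{(i)}_{k+1}=0$. Otherwise $\tau^{(i)}_{k+1}=\tau^{(i)}_k+1$. The error at holding time $t$ is
$$c_e^{(i)}(t)=\operatorname{Tr}h_i^t(\overline P^{(i)}),\qquad h_i(X)=A_iXA_i^\top+Q_i .$$

### B. Problem Formulation

A policy chooses $S_k$, possibly at random, from past actions and holding times. With transmission costs $c_c^{(i)}\ge0$, it is *stabilizing* if
$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\Big[\sum_{i=1}^n c_e^{(i)}(\tau_k^{(i)})+\sum_{i\in S_k}c_c^{(i)}\Big]<\infty .$$
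We keep the necessary condition of [1] throughout.

**Assumption 1.** $r_iq_i<1$ for every $i$.

The *margin* of an unstable process is $\epsilon_i=-\log(r_iq_i)>0$. Transmission costs are bounded and do not affect stability. By the next lemma, neither do the errors of stable processes.

**Lemma 1.** *If $r_i<1$, then $c_e^{(i)}$ is bounded. If $r_i\ge1$, there is $\omega>0$, and for each $z>r_i$ there is $\Lambda<\infty$, such that*
$$\omega\sum_{u=1}^t r_i^u\le c_e^{(i)}(t)\le\Lambda z^t\qquad\text{for all }t\ge0 .$$

The algorithm of [1] partitions the unstable processes into groups $G$ that pass the test
$$\max_{i\in G}r_i\cdot\max_{j\in G}q_j<1. \tag{1}$$
Let $g$ be the number of groups it returns. In [1], $g$ is described as the least number of channels for stabilizability. It is only an upper bound: Theorem 3(a) below, applied to the unstable processes, shows that one channel suffices for unrestricted policies. We use this fact as a benchmark and ask what simple policies need.

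## III. THE NUMBER OF CHANNELS FOR PERSISTENT POLICIES

### A. Chains

**Definition 1.** A policy is *persistent* if $i\in S_k$ and $\eta_k^{(i)}=0$ imply $i\in S_{k+1}$.

Suppose that the sensors in a set $S$ are retransmitting. They all fail for $u$ more slots with probability $q(S)^u$. A process with $r_iq(S)\ge1$ cannot afford to wait for them, so it needs another channel. That channel can then become blocked as well.

**Definition 2.** A *chain* is a sequence of sensors $(j_1,\dots,j_l)$ such that
$$r_{j_s}\,q_{j_1}\cdots q_{j_{s-1}}\ge1,\qquad s=1,\dots,l.$$
Let $\kappa$ be the largest length of a chain, with $\kappa=0$ if all processes are stable.

For $s<t$ in a chain, Assumption 1 gives
$$r_{j_t}\ge1/q_{j_s}>r_{j_s}. \tag{2}$$
In particular, the members of a chain are distinct.

**Algorithm 1** (Channel count for persistent scheduling)

1. Set $p\leftarrow1$.
2. While some sensor $j$ has $r_jp\ge1$, choose such a $j$ with the largest $q_j$ and set $p\leftarrow pq_j$.
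3. Output the number of choices made.

### B. An Exact Condition

The following *chain policy* keeps an ordered list $L$ of sensors in service, initially empty. All other sensors wait in a queue. Each slot has three steps.

1. While some queued sensor $j$ has $r_jq(L)\ge1$, move the first such sensor to the end of $L$.
2. Schedule the sensors in $L$.
3. Move the sensors that delivered from $L$ to the back of the queue, in a fixed order.

**Theorem 1.** *Under Assumption 1, a stabilizing persistent policy exists if and only if $m\ge\kappa$. Necessity holds for randomized, history-dependent policies. If $m\ge\kappa$, the chain policy is feasible and stabilizing. Algorithm 1 outputs $\kappa$.*

**Corollary 1.** *Under Assumption 1, the following hold.*

*(a) If some process is unstable, then $\kappa=1$ if and only if the set of all unstable processes passes (1).*

*(b) $\kappa\le g$. For every $n\ge2$ there is a system with $g=n$ and $\kappa=2$.*

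*(c) If $\kappa\ge2$, then*
$$\kappa\le2+\log_2\frac{\max_i\log r_i}{\min_i b_i}.$$
*For every $n\ge2$ there is a system for which both $\kappa$ and the integer part of this bound equal $n$.*

Thus the test of [1] is exact for persistent policies on one channel. With several channels, its fixed assignment of sensors to channels can waste all but two of them. No persistent policy improves on $\kappa$. If $m<\kappa$, every stabilizing policy must sometimes take the channel from a sensor that has just failed.

## IV. TRUNCATED AND FINITE-STATE POLICIES

From now on, label the sensors so that $q_1\le\dots\le q_n$. In Sections IV-A to IV-C, all processes are unstable and $1\le m<n$.

By a *common margin* $\epsilon\to0$ we mean that $n$, $m$ and the $q_i$ are fixed, and $r_i=e^{-\epsilon}/q_i$ for all $i$. The asymptotic bounds are uniform in the remaining system data.

### A. A General Lower Bound

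**Definition 3.** For an integer $N\ge1$, a policy is *$N$-truncated* if it draws $S_k$ from a distribution that depends only on the values $\bar\tau_k^{(i)}=\min\{\tau_k^{(i)},N\}$, $i=1,\dots,n$. Let $N^\star$ be the least $N$ for which some $N$-truncated policy is stabilizing.

This class contains every stationary policy computed on the grid $\{0,\dots,N\}^n$ and applied to capped holding times. It includes the results of value iteration, stored switching surfaces, capped index tables, and learned policies with clipped inputs.

Let $\beta^+$ and $\beta^-$ be the sums of the $m-1$ largest and the $m-1$ smallest $b_j$, respectively. Both are zero when $m=1$.

**Theorem 2.** *Suppose that all processes are unstable and $m<n$. If an $N$-truncated policy is stabilizing, then some sensor $i$ satisfies*
$$\epsilon_i>b_i\Big(1-\frac mn\Big)\frac{e^{-\beta^+N}}{N+1}.$$

Hence no fixed truncation level covers all systems that satisfy Assumption 1. The obstruction is the *saturated state* $\sigma=(N,\dots,N)$. There the policy cannot tell a holding time of $N$ from a much larger one, and it must leave some sensor out.

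### B. One Channel

The *restart policy* schedules sensor 1 in state $\sigma$. In any other state, it finds the sensor with the smallest truncated holding time, taking the lowest index on ties, and schedules its cyclic successor.

The policy therefore serves the sensors in turn. Sensor 1 is served until it delivers. Any other sensor gets at most $N$ attempts, and if they all fail, the cycle restarts at sensor 1. For $j\le i$, define
$$\phi_{ij}=\frac{r_i\lambda_j}{1-r_iq_j}\ge1 .$$

**Theorem 3.** *Suppose that $m=1$, $n\ge2$ and all processes are unstable.*

*(a) The restart policy is stabilizing if*
$$N\epsilon_i>\log(i-1)+\sum_{j<i}\log\phi_{ij},\qquad i=2,\dots,n .$$

*(b) Suppose that all sensors have the same $r$ and $\lambda$, with margin $\epsilon$. Put $\phi=r\lambda/(1-e^{-\epsilon})$. Then*
$$\frac{(n-1)\log\phi-\log n}{\epsilon}<N^\star\le\frac{(n-1)\log\phi+\log(n-1)}{\epsilon}+1 .$$
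*In particular, $N^\star\sim(n-1)\epsilon^{-1}\log(1/\epsilon)$ for a common margin $\epsilon\to0$.*

*(c) If the $q_i$ are pairwise distinct, then $N^\star=\Theta(1/\epsilon)$ for a common margin $\epsilon\to0$.*

Part (b) concerns the easiest case of [1], in which there is a single group and persistent round robin is stabilizing. Even there, a truncated policy needs a large grid, because saturation erases its place in the cycle.

### C. Several Channels

**Theorem 4.** *Let $2\le m<n$. For a common margin $\epsilon\to0$,*
$$\frac{1-o(1)}{\beta^+}\le\frac{N^\star}{\log(1/\epsilon)}\le\frac{1+o(1)}{\beta^-}.$$
*The upper bound is achieved by scheduling the $m$ largest truncated holding times, with ties going to lower indices. If all $q_i=q$, then*
$$N^\star\sim\frac{\log(1/\epsilon)}{(m-1)\log(1/q)} .$$

A second channel thus reduces the required level exponentially. While one channel serves a failing sensor, the others keep the remaining holding times away from saturation.

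### D. Arbitrary Finite Memory

A scheduler might use its memory better than by storing capped holding times. An *$M$-state scheduler* is a time-invariant machine with $M$ states. It draws $S_k$ from a distribution determined by its state. It then draws its next state from a distribution determined by its state, $S_k$ and the deliveries in slot $k$. Stable processes are allowed in this subsection.

**Theorem 5.** *Let Assumption 1 hold.*

*(a) Let $m=1$. If process $i$ is unstable and $r_lq_i>1$ for some $l$, then every stabilizing $M$-state scheduler satisfies*
$$M\ge\frac{b_i}{\epsilon_i}\Big(1-\frac1{r_lq_i}\Big).$$

*(b) Let $m\ge2$. There is a deterministic finite-state scheduler, depending only on $q_1,\dots,q_n$, that stabilizes every collection of processes satisfying Assumption 1.*

Consider one channel and a common margin $\epsilon\to0$. If $q_1<q_n$, part (a) with $l=1$ and $i=n$ gives $M=\Omega(1/\epsilon)$. The restart policy has a realization with $1+(n-1)N$ states, so this order is exact for pairwise distinct $q_i$.

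In contrast, when the unstable processes pass (1), the chain policy is a round robin and needs at most $n$ states, whatever the margins.

## V. NUMERICAL EXAMPLE

The values below come from the formulas above, not from simulation.

First consider four processes with
$$q=(0.26,\ 0.32,\ 0.4,\ 0.5),\qquad r=(3.2,\ 2.6,\ 2.1,\ 1.5).$$
Every pair fails (1), so the grouping algorithm asks for four channels. Algorithm 1 chooses sensor 4, then sensor 3, and stops at $p=0.2$. Persistent scheduling therefore needs exactly two channels. By Theorem 3(a), one channel suffices for the restart policy with $N=20$.

Next consider five scalar processes with $A_i=1.2$ and $\lambda_i=0.35$ on one channel. Persistent round robin is stabilizing, and its mean cycle lasts about 14.3 slots. Here $\epsilon\approx0.0661$ and $\phi=7.875$, so Theorem 3(b) gives
$$101\le N^\star\le146 .$$
The grid $\{0,\dots,100\}^5$ has more than $10^{10}$ states. Nevertheless, every stationary policy on it has infinite average error on the real system.

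## VI. CONCLUSION

We determined the exact number of channels needed for stable persistent scheduling under independent, sensor-dependent losses. We also proved lower bounds on truncation and memory, with constructions of matching order in the cases stated.

Some gaps remain. With one channel and only some loss probabilities equal, our bounds on $N^\star$ differ by a factor of order $\log(1/\epsilon)$. For unequal loss probabilities we have not found the leading constants. All results concern finiteness of the cost, and approaching its optimal value may require larger state spaces.

## APPENDIX

### A. Proof of Lemma 1 and Basic Tests

Drop the index $i$ and put $\Delta=h(\overline P)-\overline P$. A measurement update cannot increase the covariance, so $\Delta\succeq0$. Also,
$$c_e(u+1)-c_e(u)=\operatorname{Tr}\big(A^u\Delta(A^\top)^u\big).$$
Gelfand's formula gives boundedness for $r<1$ and the upper bound for $r\ge1$.

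For $r\ge1$, take a unit vector $\zeta$ with $\zeta^*A=\mu\zeta^*$ and $|\mu|^2=r$. Stabilizability gives $\zeta^*Q\zeta>0$, so
$$\zeta^*\Delta\zeta=(r-1)\zeta^*\overline P\zeta+\zeta^*Q\zeta>0 .$$
The increment above is at least $r^u\zeta^*\Delta\zeta$. Summing proves the lower bound. ∎

For unstable $i$, the lemma gives
$$\mathbb E\,c_e^{(i)}(\tau_k^{(i)})\ge\omega\sum_{u\ge1}r_i^u\Pr(\tau_k^{(i)}\ge u).$$
We use the following three consequences of the lemma.

**(T1)** Process $i$ has bounded expected error if $\sup_k\mathbb E z^{\tau_k^{(i)}}<\infty$ for some $z>r_i$. This holds if some $W_k\ge z^{\tau_k^{(i)}}$, with $W_0$ bounded, satisfies $\mathbb E[W_{k+1}\mid\text{past}]\le\theta W_k+\Lambda$ for constants $\theta<1$ and $\Lambda$.

**(T2)** Suppose that, along one sequence of horizons $T\to\infty$,
$$\liminf\frac1T\sum_{k<T}\Pr(\tau_k^{(i)}\ge u)\ge p(u)\quad\text{for all }u\ge1,\qquad\sum_u r_i^up(u)=\infty .$$
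Then the policy is not stabilizing, by Fatou's lemma.

**(T3)** The policy is not stabilizing if $r_i^u\Pr(\tau^{(i)}_{k_0+u}\ge u)$ grows exponentially in $u$ for some fixed $k_0$.

Finally, let $\Pr^i$ and $\mathbb E^i$ refer to the modified system in which every packet of sensor $i$ is lost. Let $X_u$ count the slots, among the first $u$, in which $i$ is scheduled. A history without a delivery of $i$ has $q_i^{X_u}$ times the probability in the real system that it has in the modified one. By Jensen's inequality,
$$\Pr(i\text{ does not deliver in the first }u\text{ slots})=\mathbb E^i\big[q_i^{X_u}\big]\ge q_i^{\mathbb E^iX_u}. \tag{3}$$

### B. Proof of Theorem 1

*Part I. Necessity.* Fix a stabilizing persistent policy and a chain $(j_1,\dots,j_l)$. Put $\mathcal C_s=\{j_1,\dots,j_s\}$ and
$$f_s=\liminf_{T\to\infty}\frac1T\sum_{k<T}\Pr(\mathcal C_s\subseteq S_k).$$
We show by induction that every $f_s$ is positive. Clearly $f_0=1$.

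Suppose that $f_{s-1}>0$ and $f_s=0$. Choose a sequence of horizons along which the average defining $f_s$ tends to zero. For $k\ge u$, consider the event that $\mathcal C_{s-1}\subseteq S_{k-u}$ and $\eta_t^{(j)}=0$ for all $j\in\mathcal C_{s-1}$ and $k-u\le t<k$. By independence, its probability is $q(\mathcal C_{s-1})^u\Pr(\mathcal C_{s-1}\subseteq S_{k-u})$.

On this event, persistence keeps $\mathcal C_{s-1}$ scheduled in all these slots. So either $\mathcal C_s\subseteq S_t$ in one of them, or $j_s$ is scheduled in none of them. Hence
$$\Pr(\tau_k^{(j_s)}\ge u)\ge q(\mathcal C_{s-1})^u\Pr(\mathcal C_{s-1}\subseteq S_{k-u})-\sum_{t=k-u}^{k-1}\Pr(\mathcal C_s\subseteq S_t).$$
Average over $k$ along the chosen horizons. Since $r_{j_s}q(\mathcal C_{s-1})\ge1$, test (T2) applies with $p(u)=f_{s-1}q(\mathcal C_{s-1})^u$. This contradicts stability.

Therefore $f_l>0$. The $l$ distinct sensors are sometimes scheduled together, so $m\ge l$.

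*Part II. Sufficiency.* The chain policy is persistent by construction. Step 1 extends a chain, and every subsequence of a chain is a chain. Thus $L$ is always a chain and $|L|\le\kappa$.

Fix an unstable $i$ and observe the system just after step 1. If $i\in L$, put $\Phi=0$. Otherwise $r_iq(L)<1$, and we use the following notation.

- $B$ is the shortest initial segment of $L$ with $r_iq(B)<1$. It is nonempty because $r_i\ge1$.
- $e$ is the last member of $B$, and $F=B\cup\{j:r_j>r_e\}$.
- $d$ is the number of sensors ahead of $i$ in the queue.

In this case put $\Phi=nd+|F|$, so that $1\le\Phi\le n^2$.

*Claim.* Let $i\notin L$. If no member of $B$ delivers, then $\Phi'\le\Phi$. Otherwise $\Phi'\le\Phi-1$.

Sensors join the queue at the back, so $d$ cannot increase while $i$ waits. If no member of $B$ delivers, then $B$ remains an initial segment. Sensor $i$ is not admitted, and $B'=B$. This proves the first statement.

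Now suppose that some $j\in B$ delivers. Let $L^-$ be the list after step 3. There are two cases.

If $r_iq(L^-)\ge1$, the next sensor admitted is $i$ or is ahead of $i$. Then either $\Phi'=0$, or $\Phi'\le n(d-1)+n<\Phi$.

If $r_iq(L^-)<1$, then $i$ is not admitted and $B'$ is an initial segment of $L^-$. Its last member $e'$ cannot precede $e$ in $L$. Otherwise $B'\subseteq B\setminus\{e\}$, which gives $r_iq(B')\ge1$ by the minimality of $B$. By (2), $r_{e'}\ge r_e$, and every member of $B'\setminus B$ has growth rate greater than $r_e$. Hence $F'\subseteq F$. Moreover, $j\notin B'$ and $r_j\le r_e\le r_{e'}$, so $j\in F\setminus F'$. This proves the claim.

Let $\bar q$ be the largest $q(S)$ over sets with $r_iq(S)<1$. In particular, $\bar q\ge q_i$. Choose $z>r_i$ and $K>1$ with
$$\theta=z(\bar q+1/K)<1,$$
and put $W=z^{\tau^{(i)}}K^\Phi$. If $i\notin L$, the claim gives $\mathbb EW'\le z(q(B)+1/K)W\le\theta W$. If $i\in L$, then $\mathbb EW'\le zq_iW+K^{n^2}\le\theta W+K^{n^2}$. Test (T1) proves stability.

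*Part III. The algorithm.* The choices of Algorithm 1 form a chain, so there are at most $\kappa$ of them. Let $(j_1,\dots,j_l)$ be any chain, and suppose that $p\ge q_{j_1}\cdots q_{j_{s-1}}$ after $s-1$ choices. Then $j_s$ is eligible. An $s$-th choice is therefore made, after which $p\ge q_{j_1}\cdots q_{j_s}$. By induction, at least $l$ choices are made. ∎

### C. Proof of Corollary 1

(a) A chain of length two exists exactly when $r_iq_j\ge1$ for some unstable $i$ and $j$.

(b) By (2), no two members of a chain can share a group, so $\kappa\le g$. For the example, take $q_i=2^{-1-i/n}$ and $r_i=2^{1+(i-1)/n}$. Then $r_iq_i<1$, while $r_jq_i\ge1$ for $j>i$. Hence $g=n$ and $\kappa\ge2$. Every $r_i$ is below 4 and every $q_i$ is below $1/2$, so there is no chain of length three.

(c) In a longest chain, $q_{j_s}<1/r_{j_s}\le q(\mathcal C_{s-1})$. Thus $q(\mathcal C_s)\le q(\mathcal C_{s-1})^2$, and
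$$1\le r_{j_\kappa}q(\mathcal C_{\kappa-1})\le r_{j_\kappa}\,q_{\max}^{2^{\kappa-2}}.$$
Taking logarithms gives the bound. For the example, take $q_i=2^{-2^i}$ and $r_i=2^{2^i-1}$. Then $(1,\dots,n)$ is a chain, and the bound equals $1+\log_2(2^n-1)<n+1$. ∎

### D. Proof of Theorem 2

Under an $N$-truncated policy, the truncated holding times form a Markov chain. Let $p_i(u)$ be the probability that $i$ does not deliver during $u$ slots, starting from $\sigma$.

Any $N$ consecutive slots without a delivery lead to $\sigma$. So the chain is in $\sigma$ with probability at least $q_{\min}^{mN}$ at every time $k\ge N$. It follows that $\Pr(\tau_k^{(i)}\ge u)\ge q_{\min}^{mN}p_i(u)$ for $k\ge N+u$. By (T2), stability requires
$$\sum_u r_i^up_i(u)<\infty\qquad\text{for every }i. \tag{4}$$

Choose a sensor $i$ that is scheduled in $\sigma$ with probability at most $m/n$. Work under $\Pr^i$, and consider a window of $N+1$ slots, conditionally on its past.

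If $i$ is scheduled in a slot, at most $m-1$ other sensors are, so no packet is delivered with probability at least $e^{-\beta^+}$. By induction over the first $N$ slots, the following event has probability at least $e^{-\beta^+N}$: either $i$ is left out in one of them, or no packet is delivered in any of them.

In the latter case the last slot of the window starts in $\sigma$. Thus $i$ is left out somewhere in the window with probability at least
$$\delta=(1-m/n)e^{-\beta^+N}.$$
Consequently $\mathbb E^iX_u\le u-\delta\lfloor u/(N+1)\rfloor$. By (3),
$$r_i^up_i(u)\ge\exp\Big(-\epsilon_iu+b_i\delta\Big(\frac u{N+1}-1\Big)\Big).$$
Condition (4) forces $\epsilon_i>b_i\delta/(N+1)$. ∎

### E. Proof of Theorem 3

*Part (a).* Fix $i$ and take $z\in(r_i,1/q_i)$. For $j\le i$, put
$$\phi_j(z)=\frac{z\lambda_j}{1-zq_j}\ge1 .$$
This is the expectation of $z$ raised to the number of attempts that sensor $j$ needs for a delivery.

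From any state, sensor 1 is scheduled within $nN$ slots. Start a *pass* at that point. The pass ends when $i$ delivers, or when one of the sensors $2,\dots,i$ fails $N$ times. In the second case a new, independent pass begins. If $Y$ is the length of a pass, then
$$\mathbb E[z^Y;\ i\text{ delivers}]\le\phi_1(z)\cdots\phi_i(z),$$
and
$$\psi:=\mathbb E[z^Y;\ \text{restart}]\le\sum_{l=1}^{i-1}\phi_1(z)\cdots\phi_l(z)\,(zq_{l+1})^N\le(i-1)(zq_i)^N\prod_{j<i}\phi_j(z).$$
The hypothesis and continuity give $\psi<1$ for $z$ close to $r_i$. For $i=1$, $\psi=0$.

Let $T_i$ be the number of slots up to the next delivery of $i$. Summing over the number of restarts gives, from every state,
$$\mathbb Ez^{T_i}\le\frac{z^{nN}\phi_1(z)\cdots\phi_i(z)}{1-\psi}=:\Lambda .$$
Markov's inequality, applied from time $k-u$, yields $\Pr(\tau_k^{(i)}\ge u)\le\Lambda z^{-u}$. Test (T1) now holds with any base strictly between $r_i$ and $z$.

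*Part (b).* The upper bound follows from (a). For the lower bound, the links are identical and at most one is used per slot. We may therefore let a single i.i.d. Bernoulli($\lambda$) sequence decide the fate of whichever packet is sent.

Call a binary word a *block* if it consists of a word that ends with its $(n-1)$-th one, followed by $N$ zeros. No block is a prefix of another. The sum over blocks of $r^{\text{length}}$ times probability is $\phi^{n-1}e^{-\epsilon N}$.

Start the system in $\sigma$. A block returns it to $\sigma$ and contains at most $n-1$ deliveries, so some sensor does not deliver. For each $i$, define
$$\psi_i=\sum_u r^u\Pr(\text{the first }u\text{ slots form a block in which }i\text{ does not deliver}).$$
Then $\sum_i\psi_i\ge\phi^{n-1}e^{-\epsilon N}$. Choose $i$ with $\psi_i\ge\phi^{n-1}e^{-\epsilon N}/n$.

Let $E_{l,u}$ be the event that the first $u$ slots form $l$ consecutive blocks in which $i$ does not deliver. The Markov property at $\sigma$ gives $\sum_ur^u\Pr(E_{l,u})=\psi_i^l$. For fixed $u$, these events are disjoint in $l$, since a word splits into blocks in at most one way. Hence
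$$\sum_ur^up_i(u)\ge\sum_{l\ge1}\psi_i^l .$$
By (4), stability requires $\psi_i<1$. This gives $N\epsilon>(n-1)\log\phi-\log n$. The asymptotic formula follows from $\phi\sim\lambda/((1-\lambda)\epsilon)$.

*Part (c).* For $j<i$, we have $\phi_{ij}\le\lambda_j/(q_i-q_j)$, which does not depend on $\epsilon$. Part (a) gives $N^\star=O(1/\epsilon)$. Theorem 2 with $m=1$ gives $N^\star=\Omega(1/\epsilon)$. ∎

### F. Proof of Theorem 4

Theorem 2 gives
$$\beta^+N^\star+\log(N^\star+1)\ge\log(1/\epsilon)-O(1),$$
which implies the lower bound.

For the upper bound, choose $\gamma,\alpha>0$ with $n\alpha<\gamma$ and $\gamma+n\alpha<\beta^-$. Choose an integer $\ell$ such that
$$\theta:=e^{\gamma+n\alpha}\big(e^{-\beta^-}+e^{-\alpha\ell}/q_{\min}\big)<1 .$$
These constants do not depend on $\epsilon$. Let $N\ge\ell$ and use the policy in the theorem.

Fix $i$ and put $z=e^{-\epsilon/2}/q_i>r_i$. Let $D$ be the $(m-1)$-th largest truncated holding time among the sensors other than $i$, and define
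$$H=\exp\Big(\gamma D+\alpha\sum_{j\ne i}\bar\tau^{(j)}\Big).$$
We always have $H'\le e^{\gamma+n\alpha}H$. This bound improves by a factor $e^{-\alpha\ell}$ if some $j\ne i$ with $\bar\tau^{(j)}\ge\ell$ delivers.

The $m-1$ highest-ranked sensors other than $i$ are always scheduled. They all fail with probability at most $e^{-\beta^-}$. If $D\ge\ell$, it follows that $\mathbb EH'\le\theta H$. If $D<\ell$, then $H'\le\Lambda_0e^{n\alpha N}$, where $\Lambda_0=e^{\gamma+n\alpha+\gamma\ell}$. In every state, therefore,
$$\mathbb EH'\le\theta H+\Lambda_0e^{n\alpha N}. \tag{5}$$

Suppose next that $\tau^{(i)}\ge N$ but $i$ is not scheduled. Then $m$ sensors with lower indices and truncated holding time $N$ are scheduled. They all fail with probability at most $q_ie^{-\beta^-}$. Since $z\le1/q_i$, in this case
$$z\,\mathbb EH'\le\theta H\qquad\text{and}\qquad H\ge e^{\gamma N}. \tag{6}$$

Now put
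$$\Lambda_1=\frac2{q_{\min}(1-\theta)},\qquad\nu=\Lambda_1e^{-\gamma N},\qquad W=z^{\tau^{(i)}}(1+\nu H).$$
For fixed $N$, the function $H$ is bounded. There are three cases.

1. If $\tau^{(i)}<N$, then $W'$ is bounded by a constant.
2. If $\tau^{(i)}\ge N$ and $i$ is not scheduled, then (6) gives $z\le1/q_{\min}\le\frac{1-\theta}2\nu H$. Hence
$$\mathbb EW'\le z^{\tau^{(i)}}(z+\theta\nu H)\le\tfrac{1+\theta}2\,W .$$
3. If $\tau^{(i)}\ge N$ and $i$ is scheduled, its outcome is independent of $H'$. A delivery makes $W'$ bounded. By (5),
$$\mathbb EW'\le e^{-\epsilon/2}\big(1+\Lambda_0\Lambda_1e^{-(\gamma-n\alpha)N}\big)W+\text{const}.$$

The coefficient in the last case is below one if
$$N\ge\frac{\log(2\Lambda_0\Lambda_1/\epsilon)}{\gamma-n\alpha}.$$
Test (T1) then applies to every $i$. Since $\gamma-n\alpha$ can be taken arbitrarily close to $\beta^-$, the upper bound follows. ∎

### G. Proof of Theorem 5

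*Part (a).* Delete the states that are never reached. Let $\Gamma(s,t)$ be the probability, under $\Pr^i$, that the machine in state $s$ schedules $i$ and moves to state $t$. The matrix $\Gamma$ is substochastic. Put $\theta=1/(r_lq_i)<1$, and note that $l\ne i$.

We first show that $\rho(\Gamma)\le\theta$. Take a nonnegative right Perron vector of $\Gamma$ whose largest entry is 1, attained at a state $s$. Then $(\Gamma^u\mathbf1)(s)\ge\rho(\Gamma)^u$ for all $u$.

State $s$ occurs at some time $k_0$ with probability $p>0$. From there, the real system schedules $i$ and loses its packet $u$ times in a row with probability $q_i^u(\Gamma^u\mathbf1)(s)$. Sensor $l$ waits throughout, so
$$\Pr(\tau^{(l)}_{k_0+u}\ge u)\ge p\,\big(q_i\rho(\Gamma)\big)^u .$$
By (T3), stability requires $\rho(\Gamma)\le\theta$.

Let $Z=\sum_{u\ge0}\Gamma^u$. Its entries are expected numbers of visits in a killed Markov chain, so $Z(s,t)\le Z(t,t)$. Every diagonal entry of a nonnegative matrix is at most its spectral radius. Hence $\Gamma^u(t,t)\le\theta^u$ and $Z(t,t)\le1/(1-\theta)$.

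Under $\Pr^i$, starting from any state $s$, the expected number of slots up to and including the first one that leaves $i$ out is therefore
$$\sum_tZ(s,t)\le\frac M{1-\theta}=:\mu .$$

Split time into segments, each ending with a slot that leaves $i$ out. The first $u$ slots are covered by $u-X_u+1$ segments. Whether a segment is among these is determined before it begins, and its conditional mean length is at most $\mu$. Thus $u\le\mu(u-\mathbb E^iX_u+1)$. By (3),
$$r_i^u\Pr(\tau_u^{(i)}\ge u)\ge q_i\exp\big((b_i/\mu-\epsilon_i)u\big).$$
Test (T3) forces $b_i/\mu\le\epsilon_i$, which is the stated bound.

*Part (b).* Choose first $K>1$ and then an integer $\ell\ge1$ so that
$$\theta:=\Big(q_{\max}+\frac1K\Big)\Big(1+\frac1{Kq_{\min}}\Big)K^{n/\ell}<1 .$$
The scheduler stores a pointer $a\in\{1,\dots,n\}$ and the holding times truncated at $\ell$, again written $\bar\tau^{(j)}$. It has at most $n(\ell+1)^n$ states.

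The first channel serves sensor $a$, and the pointer advances cyclically when that sensor delivers. The second channel serves the lowest-indexed $j\ne a$ with $\bar\tau^{(j)}=\ell$, if there is one.

Fix an unstable $i$ and $z\in(r_i,1/q_i)$. Let $d\in\{0,\dots,n-1\}$ be the number of pointer advances from $a$ to $i$. Define
$$W=\begin{cases}z^{\tau^{(i)}},&d=0,\\[2pt] z^{\tau^{(i)}}K^{\,d+\sum_{j<i}\bar\tau^{(j)}/\ell},&d\ge1.\end{cases}$$
The second expression is always an upper bound on $W$. A delivery of $i$ makes $W'\le K^{2n}$.

If $d=0$, then $\mathbb EW'\le zq_iW+K^{2n}$. If $\tau^{(i)}<\ell$, then $W'$ is bounded by a constant.

In the remaining case, the second channel serves some $j\le i$ with $j\ne a$ and $\bar\tau^{(j)}=\ell$. Aging multiplies $W$ by at most $zK^{n/\ell}$. A delivery of $a$ reduces $d$ by one and contributes a factor $1/K$. A delivery of $j<i$ also contributes a factor $1/K$, and a delivery of $j=i$ makes $W'\le K^{2n}$. The two outcomes are independent, so
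$$\mathbb EW'\le zK^{n/\ell}\Big(q_a+\frac1K\Big)\Big(q_j+\frac1K\Big)W+K^{2n}\le\theta W+K^{2n}.$$
The last step uses $zq_j\le zq_i<1$ and $z\le1/q_{\min}$. Test (T1) completes the proof. ∎
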